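\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,microtype}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}[2]{\mathbb{D}\bigl(#1\Vert #2\bigr)}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\intseq}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\pn}{{\otimes n}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hQ}{\widehat{Q}^n}
\newcommand{\hW}{\widehat{W}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Covert Communication over Noisy Channels:\\ A Short Proof of Bloch's Theorem}
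\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider covert communication over two binary-input discrete memoryless channels, one leading to a receiver and the other to a warden. The active input is assumed to produce no output that the innocent input cannot produce, and to change the warden's output distribution. In this setting, Bloch's theorem provides codes with asymptotically optimal message and key sizes, whose error probability and deviation from a target divergence are exponentially small in the mean codeword weight. We give a self-contained proof that takes little more than a page. A single derivative, taken in the density of active symbols, replaces the concentration arguments for both reliability and resolvability. An exact identity then reduces covertness to resolvability and the variance of a binomial random variable. No factor of the blocklength is lost, so the proof covers the entire range of the theorem, including weights that grow more slowly than the logarithm of the blocklength. The argument also applies to arbitrary output alphabets when the receiver's divergence and one R\'enyi divergence of order above one at the warden are finite, and hence to on-off signaling over Gaussian channels.
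\end{abstract}

\section{Introduction}
\label{sec:introduction}

Encryption protects what a message says, but not the fact that it was sent. Covert communication asks for the latter: a receiver should decode reliably, while a warden who listens through a noisy channel should be almost unable to tell a transmission from silence.

Bash, Goeckel, and Towsley~\cite{Bash2013} showed that $n$ uses of a Gaussian channel carry on the order of $\sqrt{n}$ covert bits. Che, Bakshi, and Jaggi~\cite{Che2013} obtained this scaling without a secret key for binary symmetric channels with a sufficiently noisy warden. For discrete memoryless channels (DMCs), the optimal constant was found by Wang, Wornell, and Zheng~\cite{Wang2016}, who allow an unlimited key, and by Bloch~\cite{Bloch2016}, who also determined how much key is needed. Our subject is the main result of the latter paper,~\cite[Theorem 2]{Bloch2016}.

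The codewords in that theorem contain about $k=o(\sqrt{n})$ active symbols, too few for a direct use of Hoeffding's inequality. The original proof therefore introduces modified typical sets, pays for the modification by a change of measure, and runs a two-stage concentration argument for each channel. It then passes from resolvability to covertness through Pinsker's inequality and a worst-case bound on a log-likelihood ratio. Arumugam and Bloch~\cite{Arumugam2019}, in their extension to multiple-access channels, use Bernstein's inequality within the same overall structure. Tahmasbi and Bloch~\cite{Tahmasbi2019} use pulse-position modulation to obtain second-order asymptotics.

The argument closest to ours is that of Tahmasbi, Savard, and Bloch~\cite[Section IV-A]{Tahmasbi2020} for fading channels, which bounds both reliability and resolvability by moments of a likelihood ratio; related moment bounds are used for classical-quantum channels in~\cite{Bullock}. In~\cite{Tahmasbi2020}, the logarithm of the moment is expanded in its order $s$. This requires a separate estimate of the remainder and an order $s$ that vanishes with $n$. The outcome is an error term $\exp(-n^{c})$ and a one-sided bound on the divergence, whereas Bloch's theorem asserts error terms $e^{-ck}$ and a two-sided bound.

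The present paper contains the following.
\begin{itemize}
\item We prove Bloch's theorem from first principles under its original assumptions, which are recalled in~\eqref{eq:assumptions} (Theorem~\ref{th:main}). The whole argument consists of Lemma~\ref{lm:identity}, Lemma~\ref{lm:moment}, and the proof of Theorem~\ref{th:main}. Its probabilistic tools are the union bound and the inequalities of Markov and Jensen.
\item We reach the full stated range of that theorem, in which $k$ may tend to infinity arbitrarily slowly. The resolvability and Pinsker steps of~\cite{Bloch2016} produce terms of the form $ne^{-ck}$, which do not vanish when $k=o(\log n)$. Some later works, such as~\cite[Eq.~(28)]{Bounhar2024}, assume $k-\log n\to\infty$. Our bounds depend on $n$ only through $k$.
\item We show that the known converse for DMCs follows quickly from the same identity (Theorem~\ref{th:converse}). We also extend Theorem~\ref{th:main} to arbitrary output alphabets under two integrability conditions (Theorem~\ref{th:general}), with covertness still measured by divergence; the continuous result in~\cite{Bloch2016} is in total variation.
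\end{itemize}

Two observations account for the simplification. The first is to keep the order $s$ of the moment fixed and to differentiate in the density $\alpha$ of active symbols. The single-letter moment equals one at $\alpha=0$, so the sign of one derivative gives a bound $e^{-cn\alpha}$, with no remainder to estimate. The second is that the term separating covertness from resolvability can be computed exactly, since it depends on the codebook only through its total weight. The remaining ingredients are borrowed. The random code is Bloch's, the threshold decoder is Shannon's~\cite{Shannon1957}, and the use of Jensen's inequality and of a fractional moment for resolvability follows Hayashi~\cite{Hayashi2006,Hayashi2011}; see also~\cite{Hou2014}. Linearizing an exponent at zero density is itself an old idea from coding under an energy constraint, due to Gallager~\cite{Gallager1987}; see also~\cite{Verdu1990}.

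Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:model} describes the model and proves the two lemmas, and Section~\ref{sec:main} proves the theorem. Sections~\ref{sec:converse} and~\ref{sec:extensions}, which are not needed for that proof, contain the converse and the extensions.

\section{Notation}
\label{sec:notation}

Logarithms are natural, $[t]^+\eqdef\max(t,0)$, and $\intseq{1}{M}\eqdef\{1,\dots,M\}$. Boldface letters stand for sequences of length $n$, and $P^\pn$ is the $n$-fold product of a distribution $P$. We write $P\ll Q$ for absolute continuity, $\D{P}{Q}\eqdef\sum_u P(u)\log\frac{P(u)}{Q(u)}$ for the Kullback-Leibler divergence, $\I$ for mutual information, and $\mathbb{H}_b$ for binary entropy.

\section{Covert communication over noisy channels}
\label{sec:model}

We use the model of~\cite{Bloch2016}. Alice has an innocent input $0$ and an active input $1$. Input $x$ produces an output with distribution $P_x$ at the receiver, Bob, and an output with distribution $Q_x$ at the warden, Willie. Both channels are memoryless, so a word $\bx$ produces outputs $\bY\sim P_\bx\eqdef P_{x_1}\otimes\dots\otimes P_{x_n}$ and $\bZ\sim Q_\bx\eqdef Q_{x_1}\otimes\dots\otimes Q_{x_n}$. We assume that
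\begin{align}
P_1\ll P_0,\qquad Q_1\ll Q_0,\qquad Q_1\neq Q_0,
\label{eq:assumptions}
\end{align}
and we set $D_P\eqdef\D{P_1}{P_0}$ and $D_Q\eqdef\D{Q_1}{Q_0}>0$. The output alphabets are finite until Section~\ref{sec:gaussian}. After removing outputs that never occur, $P_0$ and $Q_0$ are positive everywhere.

A \emph{scheme} consists of codewords $\bx_{ij}\in\{0,1\}^n$, with $i\in\intseq{1}{M}$ and $j\in\intseq{1}{K}$, and a decoder. The message $W\in\intseq{1}{M}$ and the secret key $S\in\intseq{1}{K}$ are independent and uniform. Alice either sends $\bx_{WS}$ ($T=1$) or stays silent and sends the all-zero word ($T=0$). Bob computes estimates $(\hT,\hW)$ from $(\bY,S)$. The error probability and the distribution that Willie sees during a transmission are
\begin{align}
P_{\text{err}}\eqdef\Prob\bigl(\hW\neq W\mid T=1\bigr)+\Prob\bigl(\hT\neq0\mid T=0\bigr)
\quad\text{and}\quad
\hQ\eqdef\frac{1}{MK}\sum_{i,j}Q_{\bx_{ij}}.
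\end{align}
The scheme is reliable if $P_{\text{err}}$ is small, and covert if $\D{\hQ}{Q_0^\pn}$ is small.

\subsection{Covert processes and the weight of a codebook}

Let $\Pi_\alpha$ be the input distribution with $\Pi_\alpha(1)=\alpha$. It induces the output distributions
\begin{align}
P_\alpha\eqdef(1-\alpha)P_0+\alpha P_1\quad\text{and}\quad Q_\alpha\eqdef(1-\alpha)Q_0+\alpha Q_1.
\end{align}
Bloch's design principle is to make $\hQ$ approximate the ``covert process'' $Q_\alpha^\pn$, which is a problem of channel resolvability~\cite{Han1993}. The next lemma says exactly how this approximation relates to covertness.

\begin{lemma}
\label{lm:identity}
Let $\mu$ be the fraction of ones among the $nMK$ symbols of a codebook. For every $\alpha\in[0,1)$,
\begin{align}
\D{\hQ}{Q_0^\pn}-\D{Q_\alpha^\pn}{Q_0^\pn}=\D{\hQ}{Q_\alpha^\pn}+n(\mu-\alpha)\kappa_\alpha,
\label{eq:identity}
\end{align}
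where $\kappa_\alpha\eqdef\sum_z\bigl(Q_1(z)-Q_0(z)\bigr)\log\frac{Q_\alpha(z)}{Q_0(z)}$ tends to $0$ with $\alpha$.
\end{lemma}

\begin{IEEEproof}
Let $\ell\eqdef\log(Q_\alpha/Q_0)$, which tends to $0$ with $\alpha$. The average of the $n$ marginals of $\hQ$ is $Q_\mu$, so
\begin{align*}
\D{\hQ}{Q_0^\pn}-\D{\hQ}{Q_\alpha^\pn}=\E_{\hQ}\sum_{t=1}^n\ell(Z_t)=n\sum_zQ_\mu(z)\ell(z).
\end{align*}
Now substitute $Q_\mu=Q_\alpha+(\mu-\alpha)(Q_1-Q_0)$.
\end{IEEEproof}

\subsection{Likelihood ratios of low-weight sequences}

Let $V$ stand for either $P$ or $Q$. For $\alpha\in(0,1)$, define $\Lambda_V(\bx,\bu)\eqdef V_\bx(\bu)/V_\alpha^\pn(\bu)$. If $\bX\sim\Pi_\alpha^\pn$, the mean of $V_\bX$ is $V_\alpha^\pn$, that is,
\begin{align}
\E\,\Lambda_V(\bX,\bu)=1\quad\text{for every fixed }\bu.
\label{eq:mean}
\end{align}
This will handle all the codewords that are not sent. The next lemma handles the one that is sent.

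\begin{lemma}
\label{lm:moment}
Let $\bX\sim\Pi_\alpha^\pn$, and let $\bU$ be the output of the channel $V$ with input $\bX$. For every $a\neq D_V$, there exist $c,\alpha_0>0$ and a number $s\in(-1,1)$ with the same sign as $a-D_V$ such that, for all $n$ and all $\alpha\in(0,\alpha_0)$,
\begin{align}
\E\Bigl[\bigl(e^{-an\alpha}\Lambda_V(\bX,\bU)\bigr)^s\Bigr]\leq e^{-cn\alpha}.
\end{align}
\end{lemma}

\begin{IEEEproof}
For $s\in(-1,1)$, independence of the coordinates shows that the left-hand side is $F(\alpha)^n$, where
\begin{align}
F(\alpha)\eqdef e^{-sa\alpha}\sum_u\frac{(1-\alpha)V_0(u)^{1+s}+\alpha V_1(u)^{1+s}}{V_\alpha(u)^s}.
\end{align}
We have $F(0)=1$. In the derivative at $\alpha=0$, the denominators contribute $-s\sum_u(V_1(u)-V_0(u))=0$, so
\begin{align}
F'(0)=\sum_{u:V_1(u)>0}V_1(u)\left(\frac{V_1(u)}{V_0(u)}\right)^{s}-1-sa.
\label{eq:derivative}
\end{align}
As a function of $s$, this expression vanishes at $s=0$ and has slope $D_V-a$ there. We may therefore fix a small $s$ with the sign of $a-D_V$ for which $c\eqdef-F'(0)/2$ is positive. Then $F(\alpha)\leq1-c\alpha\leq e^{-c\alpha}$ for all small $\alpha$.
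\end{IEEEproof}

\section{Channel-resolvability based covert communication}
\label{sec:main}

We now state Bloch's theorem, with a slightly weaker hypothesis on the density, and prove it.

\begin{theorem}
\label{th:main}
Consider two DMCs that satisfy~\eqref{eq:assumptions}, and let $\xi\in(0,1)$. There exists $c>0$, depending only on $\xi$ and the channels, such that the following holds. If $\alpha_n\to0$ and $k\eqdef n\alpha_n\to\infty$, then for all large $n$ there is a scheme with
\begin{align}
M=\Bigl\lceil e^{(1-\xi)kD_P}\Bigr\rceil,\qquad
K=\Bigl\lceil e^{k[(1+\xi)D_Q-(1-\xi)D_P]^+}\Bigr\rceil,
\label{eq:sizes}
\end{align}
and
\begin{align}
P_{\textnormal{err}}+\Bigl|\D{\hQ}{Q_0^\pn}-\D{Q_{\alpha_n}^\pn}{Q_0^\pn}\Bigr|\leq e^{-ck}.
\label{eq:main}
\end{align}
\end{theorem}

\begin{remark}
Taking $\alpha_n=\omega_n/\sqrt{n}$, with $\omega_n\to0$ and $k=\omega_n\sqrt{n}\to\infty$, gives~\cite[Theorem 2]{Bloch2016} with $\xi_1=\xi_2=c$. The ceilings in~\eqref{eq:sizes} spell out the rounding that is implicit there. If $D_P>D_Q$ and $\xi$ is small, then $K=1$ and the scheme is keyless.
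\end{remark}

\begin{IEEEproof}
Write $\alpha=\alpha_n$, let $n$ be large, and let $\Delta$ be the difference of divergences in~\eqref{eq:main}.

\paragraph{Random codebook generation}
Draw $N\eqdef MK$ codewords $\bX_{ij}$ independently from $\Pi_\alpha^\pn$. By~\eqref{eq:sizes}, we have $M\leq2e^{(1-\xi)kD_P}$ and $N\geq e^{(1+\xi)kD_Q}$.

\paragraph{Channel reliability analysis}
If $D_P=0$, then $M=1$ and the constant decoder $(\hT,\hW)=(0,1)$ has $P_{\text{err}}=0$. Otherwise, set $a\eqdef(1-\xi/2)D_P<D_P$ and say that a word $\bx$ \emph{passes} if $\Lambda_P(\bx,\bY)>e^{ak}$. Bob tests the $M$ codewords that belong to his key. If none passes, he declares $\hT=0$. If some do, he declares $\hT=1$ and outputs the index of the first.

Fix the message and the key. Lemma~\ref{lm:moment} provides $s<0$ and $c_1>0$, so by Markov's inequality the transmitted codeword fails to pass with probability at most $e^{-c_1k}$. A codeword that is not transmitted is independent of $\bY$, whether $T=0$ or $T=1$. By~\eqref{eq:mean} and Markov's inequality, it passes with probability at most $e^{-ak}$. A union bound under each of the two hypotheses gives
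\begin{align}
\E\,P_{\text{err}}\leq e^{-c_1k}+2Me^{-ak}\leq e^{-c_1k}+4e^{-\xi kD_P/2}.
\label{eq:reliability}
\end{align}
This bound counts a declaration of silence during a transmission as an error.

\paragraph{Channel resolvability analysis}
Let $\bZ$ be Willie's output when $\bX_{11}$ is sent. Let $s\in(0,1)$ and $c_2>0$ be given by Lemma~\ref{lm:moment} for $V=Q$ and the value $(1+\xi)D_Q>D_Q$ of $a$. Then
\begin{align}
\E\,\D{\hQ}{Q_\alpha^\pn}
&\stackrel{(a)}{=}\E\log\Bigl(\frac1N\sum_{i,j}\Lambda_Q(\bX_{ij},\bZ)\Bigr)
\stackrel{(b)}{\leq}\E\log\Bigl(1+\frac{\Lambda_Q(\bX_{11},\bZ)}{N}\Bigr)\nonumber\\
&\stackrel{(c)}{\leq}\frac1s\,\E\Bigl[\Bigl(\frac{\Lambda_Q(\bX_{11},\bZ)}{N}\Bigr)^s\Bigr]
\leq\frac{e^{-c_2k}}{s}.
\label{eq:resolvability}
\end{align}
Here $(a)$ holds by symmetry among the codewords. Step $(b)$ is Jensen's inequality conditionally on $(\bX_{11},\bZ)$, since each of the other $N-1$ terms has conditional mean one by~\eqref{eq:mean}. Step $(c)$ uses $s\log(1+t)\leq\log(1+t^s)\leq t^s$ for $t\geq0$.

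The number $nN\mu$ of ones in the codebook is binomial with parameters $nN$ and $\alpha$, so $n(\mu-\alpha)$ has mean zero and variance at most $k/N$. Since $|\kappa_\alpha|\leq1$ for large $n$, Lemma~\ref{lm:identity} gives
\begin{align}
\E|\Delta|\leq\frac{e^{-c_2k}}{s}+\sqrt{\frac kN}\leq\frac{e^{-c_2k}}{s}+\sqrt{k}\,e^{-kD_Q/2}.
\label{eq:covertness}
\end{align}

\paragraph{Identification of a specific code}
The constants in~\eqref{eq:reliability} and~\eqref{eq:covertness} depend only on $\xi$ and the channels, and $k\to\infty$. Hence $\E(P_{\text{err}}+|\Delta|)\leq e^{-ck}$ for all large $n$, with a constant $c>0$ of the same kind. Some codebook does at least as well as the average.
\end{IEEEproof}

To express the sizes in terms of the divergence, let $\chi_2\eqdef\sum_z(Q_1(z)-Q_0(z))^2/Q_0(z)>0$. From $(1+t)\log(1+t)=t+t^2/2+O(t^3)$ we obtain
\begin{align}
\D{Q_\alpha}{Q_0}=\tfrac12\alpha^2\chi_2\bigl(1+O(\alpha)\bigr)\quad\text{as }\alpha\to0.
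\label{eq:quadratic}
\end{align}

\begin{corollary}[{\cite[Corollary 2]{Bloch2016}}]
\label{cor:scaling}
Consider two DMCs that satisfy~\eqref{eq:assumptions}, and let $\xi\in(0,1)$. There is a sequence of schemes with $P_{\textnormal{err}}\to0$ and $\delta_n\eqdef\D{\hQ}{Q_0^\pn}\to0$ such that
\begin{align*}
\frac{\log M}{\sqrt{n\delta_n}}\to\sqrt{\frac{2}{\chi_2}}\,(1-\xi)D_P
\quad\text{and}\quad
\frac{\log K}{\sqrt{n\delta_n}}\to\sqrt{\frac{2}{\chi_2}}\,\bigl[(1+\xi)D_Q-(1-\xi)D_P\bigr]^+.
\end{align*}
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{th:main} with $k=\sqrt{n}/\log n$. Then $e^{-ck}=o(k^2/n)$, so~\eqref{eq:main} and~\eqref{eq:quadratic} give $\delta_n=(1+o(1))\chi_2k^2/(2n)\to0$. The two limits follow from~\eqref{eq:sizes}.
\end{IEEEproof}

\section{Converse result for DMCs}
\label{sec:converse}

The constants in Corollary~\ref{cor:scaling} are optimal as $\xi\to0$. This is~\cite[Theorem 3]{Bloch2016}, which builds on~\cite{Wang2016}. We follow the same route, with Lemma~\ref{lm:identity} serving as the single-letterization step.

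\begin{theorem}
\label{th:converse}
Consider two DMCs that satisfy~\eqref{eq:assumptions}, and a sequence of schemes with $\epsilon_n\eqdef P_{\textnormal{err}}\to0$ and $0<\delta_n\eqdef\D{\hQ}{Q_0^\pn}\to0$. Then
\begin{align}
\limsup_{n\to\infty}\frac{\log M}{\sqrt{n\delta_n}}\leq\sqrt{\frac{2}{\chi_2}}\,D_P.
\label{eq:converse1}
\end{align}
If $P_1\neq P_0$ and the ratio in~\eqref{eq:converse1} converges to the right-hand side, then
\begin{align}
\liminf_{n\to\infty}\frac{\log M+\log K}{\sqrt{n\delta_n}}\geq\sqrt{\frac{2}{\chi_2}}\,D_Q.
\label{eq:converse2}
\end{align}
\end{theorem}

\begin{IEEEproof}
Let $\mu$ be the fraction of ones in the codebook. Lemma~\ref{lm:identity} with $\alpha=\mu$ gives $\delta_n\geq n\D{Q_\mu}{Q_0}$; if $\mu=1$, this holds with equality. Since $Q_1\neq Q_0$, it follows that $\mu\to0$, and then~\eqref{eq:quadratic} gives
\begin{align}
n\mu\leq(1+o(1))\sqrt{2n\delta_n/\chi_2}.
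\label{eq:weight}
\end{align}
Suppose that $T=1$. The average of $\D{Q_{\bx_{ij}}}{Q_0^\pn}$ over the codebook equals $n\mu D_Q$, and it also equals $\I(WS;\bZ)+\delta_n$. Hence
\begin{align}
\log M+\log K\geq\I(WS;\bZ)=n\mu D_Q-\delta_n.
\label{eq:total}
\end{align}
The same computation for Bob gives $\I(W;\bY|S)\leq\I(WS;\bY)\leq n\mu D_P$. For large $n$, Fano's inequality then yields $(1-\epsilon_n)\log M\leq n\mu D_P+\mathbb{H}_b(\epsilon_n)$. Since either $\log M=0$ or $\log M\geq\log2$, we obtain
\begin{align}
(1-o(1))\log M\leq n\mu D_P.
\label{eq:fano}
\end{align}
Now~\eqref{eq:weight} and~\eqref{eq:fano} give~\eqref{eq:converse1}. When $D_P>0$, \eqref{eq:total} and~\eqref{eq:fano} give $\log MK\geq(1-o(1))(D_Q/D_P)\log M-\delta_n$, which implies~\eqref{eq:converse2}.
\end{IEEEproof}

\section{Extensions and applications}
\label{sec:extensions}

\subsection{Non-vanishing divergence}

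Theorem~\ref{th:main} does not require $n\alpha_n^2\to0$. For $\delta>0$, the choice $\alpha_n=\sqrt{2\delta/(n\chi_2)}$ gives schemes of sizes~\eqref{eq:sizes} with $k=\sqrt{2n\delta/\chi_2}$, for which $P_{\text{err}}\to0$ and $\D{\hQ}{Q_0^\pn}\to\delta$.

\subsection{Multiple symbols}

Suppose that there are finitely many active inputs $x$, each with $P_x\ll P_0$ and $Q_x\ll Q_0$, and let $(p_x)$ be a distribution on them. For $\alpha\in(0,1)$, let $\Pi_\alpha$ give mass $\alpha p_x$ to $x$ and mass $1-\alpha$ to $0$. Let $V_\alpha$ be the resulting output distribution, and put $D_V\eqdef\sum_xp_x\D{V_x}{V_0}$. If $D_Q>0$, then Theorem~\ref{th:main} holds with these definitions, which recovers~\cite[Theorem 4]{Bloch2016}.

Two lines of the proof change. The sum in~\eqref{eq:derivative} is replaced by its average over $x$, so the slope at $s=0$ is still $D_V-a$. The last term of~\eqref{eq:identity} becomes
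\begin{align*}
\frac1N\sum_{i,j,t}\bigl(h(X_{ij,t})-\E\,h(X_{ij,t})\bigr),
\quad\text{where}\quad
h(x)\eqdef\sum_z\bigl(Q_x(z)-Q_0(z)\bigr)\log\frac{Q_\alpha(z)}{Q_0(z)}.
\end{align*}
Since $h(0)=0$ and $|h|\leq1$ for small $\alpha$, its variance is still at most $k/N$.

\subsection{Gaussian channels and general output alphabets}
\label{sec:gaussian}

We return to binary inputs. The divergence bounds of~\cite{Bloch2016} involve the smallest positive value of $Q_0$, which is why~\cite[Theorem 6]{Bloch2016} treats continuous channels in total variation. That quantity plays no role in our proof.

\begin{theorem}
\label{th:general}
Consider two binary-input memoryless channels, with arbitrary measurable output spaces, that satisfy~\eqref{eq:assumptions}. Suppose that $D_P<\infty$ and that $\int(\dd Q_1/\dd Q_0)^{1+\theta}\,\dd Q_0<\infty$ for some $\theta\in(0,1)$. Then the conclusion of Theorem~\ref{th:main} holds.
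\end{theorem}

\begin{IEEEproof}
Let $v\eqdef\dd V_1/\dd V_0$ and $m\eqdef\max(1,v)$. For $\alpha\in[0,\frac12]$, put
\begin{align*}
A\eqdef1-\alpha+\alpha v^{1+s}\quad\text{and}\quad B\eqdef1-\alpha+\alpha v,\quad\text{so that}\quad\tfrac12\leq B\leq m.
\end{align*}
With densities taken with respect to $V_0^\pn$, identity~\eqref{eq:mean} is unchanged. For $V=Q$, the function $\ell=\log B$ satisfies $|\ell|\leq\log(2m)$, which is integrable under $Q_0$ and $Q_1$. Lemma~\ref{lm:identity} therefore holds for $\alpha\leq\frac12$, and $\kappa_\alpha\to0$ by dominated convergence.

Lemma~\ref{lm:moment} is needed only with $s<0$ for $V=P$ and with $s>0$ for $V=Q$. Now $F(\alpha)=e^{-sa\alpha}\int AB^{-s}\,\dd V_0$, and
\begin{align*}
\partial_\alpha\bigl(AB^{-s}\bigr)=(v^{1+s}-1)B^{-s}-s(v-1)AB^{-1-s}.
\end{align*}
If $-1<s<0$, then $A\leq B^{1+s}$ by concavity, so this derivative is at most $2m$ in absolute value. If $0<s\leq\theta$, then $A\leq m^sB$, so it is at most $4m^{1+s}$ in absolute value. In both of the cases needed, the bound is $V_0$-integrable. We may thus differentiate under the integral, and the right derivative at zero satisfies
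\begin{align*}
\frac{F'(0)}{s}=\int\frac{v^s-1}{s}\,\dd V_1-a.
\end{align*}
The integrand is nondecreasing in $s$ and tends to $\log v$ as $s\to0$. It is integrable at $s=-\frac12$ and, for $V=Q$, at $s=\theta$. By monotone convergence, $F'(0)/s\to D_V-a$ as $s\to0$ from the required side. The proofs of Lemma~\ref{lm:moment} and Theorem~\ref{th:main} now conclude as before.
\end{IEEEproof}

For on-off signaling with a fixed amplitude $b\neq0$ over Gaussian channels with noise variances $\sigma_Y^2,\sigma_Z^2>0$, we have $D_P=b^2/(2\sigma_Y^2)$, $D_Q=b^2/(2\sigma_Z^2)$, and $\int(\dd Q_1/\dd Q_0)^{1+\theta}\,\dd Q_0=e^{\theta(1+\theta)D_Q}$. Theorem~\ref{th:general} therefore applies, and it gives keyless schemes when $\sigma_Y^2<\sigma_Z^2$ and $\xi$ is small.

\end{document}
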